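\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exact thresholds for free powers and free deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M{\l}otkowski conjectured that $27/8$ is the least $C>0$ for which $Cn$ is a free cumulant sequence. We prove this and find the least constant $C_s$ for $Cn^s$, for every real $s>0$. It is determined by an inflection point of the $R$-transform, and $C_s=27(9/8)^s-27+o(1)$ as $s\to\infty$. The same inflection point formula holds for P\'olya frequency sequences, apart from the freely infinitely divisible ones. The proofs rest on a necessary and sufficient condition for free deconvolution of two compactly supported, freely infinitely divisible laws, valid when the negative part of the difference of their L\'evy--Khintchine measures gives no mass to the interior of the convex hull of the positive part. In particular, we describe all freely infinitely divisible factors of the Wigner and Marchenko-Pastur laws.
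\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Our purpose is to determine which multiples of a given sequence are free cumulant sequences. Let $R(w)=\sum_{n\ge1}r_nw^n$ be a real power series, convergent near $0$. We call $R$ \emph{admissible} if it is the free $R$-transform of a compactly supported probability distribution on $\R$. If $r_2>0$ then $tR$ is admissible for large $t$, by Bercovici and Voiculescu~\cite{BV95}, and stays admissible when $t$ increases, by Nica and Speicher~\cite{NS96}. Hence there is a \emph{threshold} $\tau(R)\ge0$ such that, for $t>0$,
\[
tR\ \text{is admissible}\quad\Longleftrightarrow\quad t\ge\tau(R).
\]
The case $\tau(R)=0$ is that of free infinite divisibility. Chistyakov and G\"otze~\cite{CG} gave a topological criterion for admissibility of polynomials and made it explicit up to degree four.

M{\l}otkowski~\cite{M} studied rational $R$. He proved that $R$ is admissible whenever $F(w)=w/(1+R(w))$ has only real critical values, in particular whenever the numerator of $F'$, the \emph{characteristic polynomial}, has only real roots. This method gives upper bounds for thresholds. Writing
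\[
R_s(w):=\sum_{n\ge1}n^sw^n,\qquad C_s:=\tau(R_s),
\]
he used it to show that $C_k<\infty$ for integers $k\ge1$, and obtained
\[
3<C_1\le\frac{27}{8},\qquad 6<C_2\le\frac{165\sqrt{33}-117}{128},
\]
the lower bounds coming from Hankel determinants. He conjectured that $C_1=27/8$, see \cite[Example~3.4]{M}. He also constructed two families of free deconvolutions of Wigner and Marchenko-Pastur laws. More examples of this kind are given by Hotta, M{\l}otkowski, Sakuma and Ueda~\cite{HMSU}. They go back to the failure of the theorems of Cram\'er \cite{BV95} and Raikov \cite{BG} in free probability.

We replace these sufficient conditions by exact ones. The central formula is
\begin{equation}\label{eq:main}
\tau(R)=\frac{1}{w_*R'(w_*)-R(w_*)},
\end{equation}
where $w_*$ is the largest negative zero of $R''$. Our results are the following.
\begin{itemize}
\item Formula \eqref{eq:main} holds for $R_s$, for every real $s>0$ (Theorem~\ref{thm:ns}). In particular both upper bounds above are equalities. Moreover $C_s=27(9/8)^s-27+O((8/9)^s)$, while for odd $k$ the characteristic polynomial of $tR_k$ has nonreal roots whenever $1\le t\le2^k$.
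\item Formula \eqref{eq:main} holds for every P\'olya frequency sequence $r_1=1,r_2,\ldots$, unless $R(w)/w=(1+\alpha w)/(1-\beta w)$ (Theorem~\ref{thm:pf}). More generally, we compute $\tau(R)$ whenever the composition inverse of $R(w)/w$ is a Pick function (Theorem~\ref{thm:power}).
\item Let $r_{n+2}=\int x^n\sigma(dx)$, where $\sigma$ is a compactly supported signed measure whose negative part gives no mass to the interior of the convex hull of its positive part. Then admissibility is equivalent to at most two inequalities on the real line (Theorem~\ref{thm:deconv}). This describes all freely infinitely divisible factors of the Wigner and Marchenko-Pastur laws, and shows that the two families of deconvolutions in \cite{M} are optimal.
\end{itemize}
The assumption on $\sigma$ cannot be omitted (Remark~\ref{rem:pattern}), and we do not claim a formula for arbitrary rational $R$.

Section~\ref{sec:adm} contains a general criterion for admissibility, which we apply to free deconvolution in Section~\ref{sec:deconv}. In Section~\ref{sec:powers} a change of variable turns the question about free powers into one about factors of the Wigner law. The last two sections treat P\'olya frequency sequences and the sequences $n^s$.

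\section{Admissible series}\label{sec:adm}

By a \emph{Pick function} we mean an analytic map of the upper half-plane $\C^+$ into itself. It is extended to the lower half-plane $\C^-$ by reflection. For a series $R$ as above put
\[
H(y):=y+yR(1/y).
\]
This function is univalent near $\infty$, and we denote by $L$ its inverse there. The series $R$ is the free $R$-transform of $\mu$ exactly when $1/L(z)=\int(z-x)^{-1}\mu(dx)$. Changing $r_1$ only translates $\mu$. We will use three standard facts, see \cite{BV93,Don,NS}.

\begin{itemize}
\item[(A)] $R$ is admissible if and only if $L$ extends to a Pick function. In that case $r_2\ge0$ and $\im L(z)\ge\im z$ on $\C^+$, with strict inequality if $r_2>0$.
\item[(B)] A Pick function which equals $y+O(1)$ near $\infty$, and has a real Laurent expansion there, is of the form $y+c_0-\int(y-x)^{-1}\lambda(dx)$ with a finite, compactly supported measure $\lambda\ge0$. If the function continues analytically, with real values, across an open interval, then this interval is disjoint from $\supp\lambda$.
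\item[(C)] A convergent series which is a coefficientwise limit of admissible series is admissible. Indeed, moments are polynomials in the free cumulants, so the limiting moment sequence is positive semidefinite, and it grows at most exponentially.
\end{itemize}

For a finite, compactly supported signed measure $\sigma$ on $\R$ define
\[
R_\sigma(w):=\int\frac{w^2\,\sigma(dx)}{1-xw},\qquad
h(y):=\int\frac{\sigma(dx)}{|y-x|^2}.
\]
Then $H(y)=y+\int(y-x)^{-1}\sigma(dx)$ is analytic on $\C^+$, and
\begin{equation}\label{eq:imH}
\im H(y)=\bigl(1-h(y)\bigr)\im y .
\end{equation}
Let $\Omega$ be the component of $\{y\in\C^+:h(y)<1\}$ which contains all points of $\C^+$ of large modulus. For positive $\sigma$ this is the domain used by Biane~\cite{Biane}. The following lemma is a variant of \cite[Theorem~2.2]{CG} and \cite[Lemma~3.7]{HMSU}.

\begin{lemma}\label{lem:omega}
If $R_\sigma$ is admissible then $h\ge0$ on $\Omega$. Conversely, if $h$ is bounded from below on $\Omega$ then $R_\sigma$ is admissible.
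\end{lemma}

\begin{proof}
By \eqref{eq:imH}, $H$ maps $\Omega$ into $\C^+$. If $R_\sigma$ is admissible then the identity $L(H(y))=y$ extends to $\Omega$. Hence $\im y\ge\im H(y)$ on $\Omega$ by (A), that is, $h\ge0$.

Now assume that $h\ge-K$ on $\Omega$, with $K\ge0$, so that
\begin{equation}\label{eq:proper}
\im H(y)\le(1+K)\im y,\qquad y\in\Omega.
\end{equation}
Suppose that $y_j\in\Omega$ and that $H(y_j)$ stays in a compact subset of $\C^+$. Then $(y_j)$ is bounded and, by \eqref{eq:proper}, stays away from $\R$. Each of its limit points satisfies $\im H>0$ and therefore lies in $\Omega$. Thus $H:\Omega\to\C^+$ is proper and has a finite degree. For large $T$, \eqref{eq:proper} puts all preimages of $iT$ in the neighbourhood of $\infty$ where $H$ is univalent. So the degree is one, and $H^{-1}$ is a Pick function which extends $L$.
\end{proof}

\section{Free deconvolution}\label{sec:deconv}

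A compactly supported distribution $\nu$ is freely infinitely divisible if and only if its $R$-transform is $r_1w+R_\sigma(w)$ with $\sigma\ge0$, see \cite{NS}. We call $\sigma$ the \emph{L\'evy--Khintchine measure} of $\nu$. It equals $t\delta_0$ for the Wigner law $\mathrm W(t)$, and $tv^2\delta_v$ for the Marchenko-Pastur law $\mathrm{MP}(v,t)$, whose $R$-transform is $tvw/(1-vw)$. If $\nu_1,\nu_2$ have L\'evy--Khintchine measures $\sigma_1,\sigma_2$, then the equation $\nu_1=\mu\boxplus\nu_2$ has a solution $\mu$ exactly when $R_{\sigma_1-\sigma_2}$ is admissible. We lose nothing by considering compact supports only, because all factors of a compactly supported distribution are compactly supported \cite[Lemma~3.10]{CG}.

\subsection{A condition on the real line}

\begin{theorem}\label{thm:deconv}
Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition of a finite, compactly supported signed measure, with $\sigma_+\ne0$. Let $[c,d]$ and $[a,b]$ be the convex hulls of $\supp\sigma_+$ and $\supp|\sigma|$, and assume that $\sigma_-((c,d))=0$. Then $R_\sigma$ is admissible if and only if both of the following hold:
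\begin{itemize}
\item[(i)] $\sigma_-([d,\infty))=0$ or $\sup_{y>b}h(y)\ge1$;
\item[(ii)] $\sigma_-((-\infty,c])=0$ or $\sup_{y<a}h(y)\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} By symmetry it is enough to consider (i). Suppose that $R_\sigma$ is admissible, $\sigma_-([d,\infty))>0$ and $\sup_{y>b}h(y)<1$. For every $y_1>b$ we have $h<1$ on a half-strip $\{\re y\ge y_1,\ 0<\im y<\varepsilon\}$. This half-strip is connected and unbounded, so it lies in $\Omega$. By Lemma~\ref{lem:omega} and continuity, $h\ge0$ on $(b,\infty)$.

If $b=d$ then $\sigma(\{b\})<0$. But $(y-b)^2h(y)\to\sigma(\{b\})$ as $y\downarrow b$, which is a contradiction.

If $b>d$ then $b\in\supp\sigma_-$. Write $h=h_+-h_-$, according to the Jordan decomposition. Near $b$ the function $h_+$ is continuous. The function $h_-:\C\to[0,\infty]$ is lower semicontinuous by Fatou's lemma, and $h_-(y)\to h_-(b)$ as $y\downarrow b$ by monotone convergence. Therefore $h(b)<1$, and $h<1$ on a small disc $U$ centred at $b$. The half-disc $U\cap\C^+$ meets one of the half-strips above, so it lies in $\Omega$. By Lemma~\ref{lem:omega}, $h_-\le h_+$ there, so $h_-$ is bounded on $U\cap\C^+$. The measures $\pi^{-1}\varepsilon h_-(x+i\varepsilon)\,dx$ converge weakly to $\sigma_-$ as $\varepsilon\downarrow0$. Hence $\sigma_-(U\cap\R)=0$, again a contradiction.

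\emph{Sufficiency.} We make two reductions, both justified by (C). Multiplying $\sigma$ by $1+\varepsilon$, we may assume that on each side which carries negative mass there is a real point outside $[a,b]$ where $h\ge1$. Next, if $c=d$, then $\sigma_-(\{c\})=0$. We delete the part of $\sigma_-$ in $(c-\varepsilon,c+\varepsilon)$, which can only increase $h$, and replace $[c,d]$ by $[c-\varepsilon,c+\varepsilon]$. So we may assume that $c<d$, that $\sigma_+$ is carried by $[c,d]$, and that $\sigma_-((c,d))=0$.

Suppose that $\sigma_-([d,\infty))>0$, and take $y_0$ to the right of $d$ and of $\supp|\sigma|$ with $h(y_0)\ge1$. Define $\kappa\in(0,1)$ and $p\in(c,d)$ by
\[
\kappa:=\frac{d-c}{2y_0-c-d},\qquad p-c=\kappa(y_0-c),\qquad d-p=\kappa(y_0-d).
\]
The quadratic polynomial $(p-x)^2-\kappa^2(y_0-x)^2$ in $x$ has roots $c,d$ and a positive leading coefficient. So it is nonpositive on $[c,d]$ and nonnegative off $(c,d)$.

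Let $y\in\C^+$ lie on the circle with diameter $[p,y_0]$, and write $\re y=(1-q)y_0+qp$, where $0<q<1$. On this circle $|y-x|^2$ is an affine function of $\re y$, so
\[
|y-x|^2=(1-q)(y_0-x)^2+q(p-x)^2,\qquad x\in\R.
\]
The right hand side is at most $(1-q+q\kappa^2)(y_0-x)^2$ for $x\in[c,d]$, and at least this quantity for $x\notin(c,d)$. Integrating the reciprocals against $\sigma_+$ and $\sigma_-$ we get
\[
h(y)\ge\frac{h(y_0)}{1-q+q\kappa^2}\ge1.
\]
Hence $\Omega$ does not meet this semicircle, and so lies outside the corresponding disc. The set $\supp\sigma_-\cap[d,\infty)$ is a compact subset of $(p,y_0)$, so its distance from $\Omega$ is positive. The same argument applies on the left. Therefore $h$ is bounded from below on $\Omega$, and Lemma~\ref{lem:omega} completes the proof.
\end{proof}

\begin{remark}\label{rem:pattern}
The theorem covers the sign pattern $(-,+,-)$. It fails for the pattern $(+,-,+)$. For $\sigma=\delta_{-1}-\delta_0+\delta_1$ we have $r_2=1$, and both suprema are infinite. However, $h(iy)=2/(1+y^2)-1/y^2<1$ for all $y>0$, so $\Omega$ contains the positive imaginary axis. Since $h(iy)<0$ for $0<y<1$, the series $R_\sigma$ is not admissible.
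\end{remark}

\subsection{Factors of the Wigner and Marchenko-Pastur laws}

\begin{corollary}\label{cor:atom}
Let $u,A\in\R$, let $\lambda\ge0$ be a finite, compactly supported measure, and let $[a,b]$ be the convex hull of $\{u\}\cup\supp\lambda$. Put
\[
\Phi(y):=(y-u)^2\left(1+\int\frac{\lambda(dx)}{(y-x)^2}\right).
\]
Then $R_{A\delta_u-\lambda}$ is admissible if and only if
\begin{equation}\label{eq:atom}
A\ge\max\Bigl\{\inf_{y<a}\Phi(y),\ \inf_{y>b}\Phi(y)\Bigr\}.
\end{equation}
\end{corollary}

Thus, for $A>0$, inequality \eqref{eq:atom} characterizes the L\'evy--Khintchine measures $\lambda$ of the freely infinitely divisible factors of $\mathrm W(A)$, if $u=0$, and of $\mathrm{MP}(u,A/u^2)$, if $u\ne0$.

\begin{proof}
An atom of $\lambda$ at $u$ adds its mass to $\Phi$, so we may cancel it against $A$ and assume that $\lambda(\{u\})=0$. If $b=u$ then $\inf_{y>b}\Phi=0$, by dominated convergence. If $b>u$ then this infimum is at least $(b-u)^2$. In the latter case, since
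\[
h(y)-1=\frac{A-\Phi(y)}{(y-u)^2}
\]
and $h(y)\to0$ as $y\to\infty$, we have $\sup_{y>b}h\ge1$ if and only if $A\ge\inf_{y>b}\Phi$. The same holds on the left. For $A>0$ the statement now follows from Theorem~\ref{thm:deconv}. For $A\le0$ we have $r_2=A-\lambda(\R)$, so both admissibility and \eqref{eq:atom} mean that $A=0$ and $\lambda=0$.
\end{proof}

\begin{example}\label{ex:two}
Let $\sigma=A\delta_u+B\delta_v$, where $u\ne v$ and $\min\{A,B\}<0$. Then $R_\sigma$ is admissible if and only if
\begin{equation}\label{eq:cube}
\sqrt[3]{A}+\sqrt[3]{B}\ge|u-v|^{2/3},
\end{equation}
with real cube roots. Indeed, let $B<0$ and $\zeta=(v-u)/(y-u)$. The right hand side of \eqref{eq:atom} is
\[
\min_{0<\zeta<1}\left(\frac{(u-v)^2}{\zeta^2}+\frac{|B|}{(1-\zeta)^2}\right)=\left(|u-v|^{2/3}+|B|^{1/3}\right)^3.
\]
The two families of \cite[Propositions~5.1 and~5.3]{M} correspond to
\[
\sigma=u^2x^3\delta_0+u^2(1-x)^3\delta_u
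\quad\text{and}\quad
\sigma=\frac{(u-x)^3}{u-v}\delta_u+\frac{(v-x)^3}{v-u}\delta_v .
\]
Both give equality in \eqref{eq:cube}. So, whenever one of their weights is negative, neither weight can be decreased.
\end{example}

\begin{example}
The failure of Cram\'er's theorem can now be quantified. Every freely infinitely divisible factor $\nu$ of $\mathrm W(1)$ satisfies
\[
|r_3(\nu)|\le\frac{8}{81\sqrt3}.
\]
To see this, take $y>b\ge0$ with $\Phi(y)\le1+\varepsilon$. Since $x(y-x)^2\le4y^3/27$ for $x\le y$, we have
\[
r_3(\nu)=\int x\,\lambda(dx)\le\frac{4y^3}{27}\int\frac{\lambda(dx)}{(y-x)^2}\le\frac{4}{27}\,y(1+\varepsilon-y^2).
\]
Now maximize over $y>0$, let $\varepsilon\to0$, and use symmetry. The bound is attained by $\mathrm{MP}(1/\sqrt{27},8)$, which is a factor of $\mathrm W(1)$ by \eqref{eq:cube}.
\end{example}

\section{Free powers}\label{sec:powers}

From now on $r_2>0$ and $\rho(w):=R(w)/w$. Let $g$ be the composition inverse of $\rho-r_1$ near $0$. Free infinite divisibility means that $\rho$ extends to a Pick function. We will impose this condition on the inverse instead.

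\begin{definition}
We say that $R$ has \emph{property} (P) if $g$ extends to a Pick function.
\end{definition}

For rational $R$ this means that $(\rho-r_1)/r_2$ belongs to the class $\mathcal F_{\mathrm{dist}}$ of \cite{M}. By \cite[Theorem~2.3]{M}, it holds whenever the critical values of $\rho$ are real.

If $R$ has property (P) then $f(y):=1/g(1/y)$ is a Pick function and, by (B),
\begin{equation}\label{eq:f}
f(y)=r_2\left(y+c_0-\int\frac{\lambda(dx)}{y-x}\right)
\end{equation}
with a finite, compactly supported $\lambda\ge0$. Let $[a,b]$ be the convex hull of $\{0\}\cup\supp\lambda$.

\begin{theorem}\label{thm:power}
If $R$ has property {\rm(P)} then
\[
\tau(R)=\max\Bigl\{\inf_{y<a}y^2f'(y),\ \inf_{y>b}y^2f'(y)\Bigr\}.
\]
\end{theorem}

The substitution used in the proof is the parametrization by the mean from the theory of Cauchy--Stieltjes kernel families. Compare Bryc, Fakhfakh and M{\l}otkowski \cite[Sections~2.2 and~2.3]{BFM}.

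\begin{proof}
Fix $t>0$. Let $H_t,L_t$ be associated with $tR$, and let $\widetilde H,\widetilde L$ be associated with $R_\sigma$, where $\sigma=(t/r_2)\delta_0-\lambda$. As $H_t(y)=y+t\rho(1/y)$, for large $y$ we have
\[
H_t(f(y))=f(y)+tr_1+\frac ty=r_2\widetilde H(y)+c_1,\qquad c_1:=r_2c_0+tr_1.
\]
Putting $y(z):=\widetilde L((z-c_1)/r_2)$ we obtain, near $\infty$,
\[
L_t(z)=f(y(z)),\qquad \frac{t}{y(z)}=z-tr_1-L_t(z).
\]
By the first identity, if $\widetilde L$ extends to a Pick function then so does $L_t$. Conversely, if $L_t$ extends to a Pick function then $\im L_t(z)>\im z$ by (A). The second identity then extends $y(z)$, and hence $\widetilde L$, to a Pick function. So $tR$ is admissible if and only if $R_\sigma$ is. It remains to apply Corollary~\ref{cor:atom} with $u=0$, noting that $r_2\Phi(y)=y^2f'(y)$.
\end{proof}

\begin{example}
For $R(w)=w^2/(1+w^2)$ we get $f+1/f=y$, so (P) holds and $[a,b]=[-2,2]$. Here $y^2f'=(f^2+1)^2/(f^2-1)$, with minimum $8$ on each side. Thus $\tau(R)=8$. Consequently the distribution with $R$-transform $8w^2/(1+w^2)$, whose density is computed in \cite[Section~9.2]{M}, has no free power of order $0<t<1$.
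\end{example}

\begin{corollary}\label{cor:infl}
Let $R$ have property {\rm(P)} and continue analytically along $(-\infty,w_+)$, where $0<w_+\le\infty$. Assume that $\rho'>0$ on $[0,w_+)$, that $\rho(w)\to\infty$ as $w\uparrow w_+$, and that $R''$ has a negative zero. Then \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
Put
\[
\phi(w):=wR'(w)-R(w)=w^2\rho'(w),\qquad\text{so that}\qquad\phi'(w)=wR''(w).
\]
Since $R''>0$ on $(w_*,0]$ and $\phi(0)=0$, we have $\phi>0$ on $[w_*,0)$. So $\rho-r_1$ maps $[w_*,w_+)$, with positive derivative, onto a half-line $[\zeta_*,\infty)$, where $\zeta_*<0$. Therefore $g$ continues analytically across this half-line, is real there, and vanishes there only at $0$. By (B), $a>1/\zeta_*$ and $b=0$.

With $\zeta=1/y$, formula \eqref{eq:f} gives
\begin{equation}\label{eq:convex}
y^2f'(y)=r_2\left(\frac1{\zeta^2}+\int\frac{\lambda(dx)}{(1-x\zeta)^2}\right).
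\end{equation}
The infimum over $y>0$ is $r_2\lambda(\{0\})$, which does not exceed the infimum over $y<a$. On the interval of $\zeta$ corresponding to $y<a$ the function \eqref{eq:convex} is convex. For $\zeta=\rho(w)-r_1$ with $w$ near $w_*$, it equals $g'(\zeta)/g(\zeta)^2=1/\phi(w)$. Since $\phi'(w_*)=0$, its minimum is attained at $\zeta_*$ and equals $1/\phi(w_*)$.
\end{proof}

\section{P\'olya frequency sequences}\label{sec:pf}

First we need a way of verifying (P). The next lemma is in substance the inversion result which underlies the description of infinitely divisible laws for the multiplicative free convolution on the half-line \cite{BV93,BB}. We give a direct proof, using the convention $1/0=\infty$.

\begin{lemma}\label{lem:P}
Let $\alpha,\beta\ge0$, $\alpha+\beta>0$, and put
\[
I:=(-1/\alpha,1/\beta),\qquad M(w):=\frac{1+\alpha w}{1-\beta w}.
\]
Assume that $\rho=Me^S$, where $S$ is analytic on $\C^+\cup I\cup\C^-$, real on $I$, $S(0)=0$, and $\im S\ge0$ on $\C^+$. Then $R(w)=w\rho(w)$ has property {\rm(P)}.
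\end{lemma}

\begin{proof}
We have $r_2=\alpha+\beta+S'(0)>0$. The map $M$ preserves $\C^+$ and sends $I$ onto $(0,\infty)$. So $Q:=S\circ M^{-1}$ is analytic on $\C\setminus(-\infty,0]$, real on $(0,\infty)$, and satisfies $Q(1)=0$ and $\im Q\ge0$ on $\C^+$. Its Nevanlinna representation is
\[
Q(v)=m_\infty(v-1)+\int_{[0,\infty)}\frac{v-1}{v+x}\,m(dx),\qquad m_\infty\ge0,\quad m\ge0.
\]
Hence, for $v\notin(-\infty,1]$, the value $Q(v)$ lies in the closed sector $|\arg z|\le|\arg(v-1)|$.

Fix $\xi$ and $\theta$ with $|\im\xi|<\theta<\pi$. For $0\le\eta\le1$ consider the function
\[
\ell\mapsto\ell-\xi+\eta Q(e^\ell)
\]
on the rectangle $|\re\ell|\le N$, $|\im\ell|\le\theta$. On the horizontal sides its imaginary part does not vanish. On the right side, for large $N$, the value $Q(e^\ell)$ lies in the sector $|\arg z|\le(\theta+\pi)/2$, while $\ell-\xi$ is nonzero and $|\arg(\ell-\xi)|<(\pi-\theta)/2$. So the function has no zeros there. The left side is treated in the same way, since $-Q(1/v)$ has the same properties as $Q(v)$. By the argument principle, for $\eta=1$ there is exactly one zero in the rectangle, as there is for $\eta=0$.

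Letting $N\to\infty$ and $\theta\to\pi$, we see that $\ell+Q(e^\ell)=\xi$ has exactly one solution $\ell(\xi)$ in the strip $|\im\ell|<\pi$, and that it is simple. So $\ell(\xi)$ is analytic for $|\im\xi|<\pi$, and $\ell(0)=0$. If $\im\xi>0$ then $\im\ell(\xi)>0$, because $\im Q(e^\ell)\le0$ for $-\pi<\im\ell\le0$. Therefore
\[
g(\zeta)=M^{-1}\bigl(\exp\ell(\log(1+\zeta))\bigr)
\]
is a Pick function.
\end{proof}

A sequence $r_1=1,r_2,\ldots$ is a \emph{P\'olya frequency sequence} if all minors of the Toeplitz matrix $(r_{i-j+1})$ are nonnegative, where $r_n=0$ for $n\le0$. By the theorem of Aissen, Schoenberg, Whitney and Edrei \cite{ASW,Edrei}, this means that
\begin{equation}\label{eq:pf}
\rho(w)=e^{\gamma w}\prod_{i\ge1}\frac{1+\alpha_iw}{1-\beta_iw},
\end{equation}
where $\gamma\ge0$, $\alpha_1\ge\alpha_2\ge\ldots\ge0$, $\beta_1\ge\beta_2\ge\ldots\ge0$ and $\sum(\alpha_i+\beta_i)<\infty$. If $\gamma=\alpha_2=\beta_2=0$ then $R$ belongs to a point mass or to a translated Wigner or Marchenko-Pastur law, and all its positive multiples are admissible.

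\begin{theorem}\label{thm:pf}
Let $\rho$ be given by \eqref{eq:pf}, with $\gamma+\alpha_2+\beta_2>0$, and let $R(w)=w\rho(w)$. Then $R''$ has a negative zero and \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
If $\alpha_1=\beta_1=0$ then $g(\zeta)=\gamma^{-1}\log(1+\zeta)$ is a Pick function. Otherwise (P) follows from Lemma~\ref{lem:P}, with $\alpha=\alpha_1$, $\beta=\beta_1$ and
\[
S(w)=\gamma w+\sum_{i\ge2}\bigl(\log(1+\alpha_iw)-\log(1-\beta_iw)\bigr).
\]
On $[0,1/\beta_1)$ we have $\rho'>0$, and $\rho$ tends to $\infty$ at the right endpoint.

Suppose that $R''>0$ on $(-\infty,0]$. Then $R$ has at most two zeros there, counted with multiplicity, so $\alpha_2=0$. Hence $\gamma>0$ or $\beta_2>0$, and $R$ is bounded on $(-\infty,0]$. A bounded, strictly convex function on this half-line is strictly increasing. So $R$ has no negative zero, that is, $\alpha_1=0$. But then $R(w)\to0=R(0)$ as $w\to-\infty$, a contradiction. Now apply Corollary~\ref{cor:infl}.
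\end{proof}

\begin{example}
For $R(w)=we^w$ we have $w_*=-2$. So, for $t>0$, the numbers $t/(n-1)!$ are free cumulants if and only if $t\ge e^2/4$. For the polynomials $R(w)=w(1+w)^m$, $m\ge2$, we have $w_*=-2/(m+1)$ and
\[
\tau(R)=\frac{(m+1)^{m+1}}{4m(m-1)^{m-1}}.
\]
For $m=2$ this agrees with the known condition $27r_3^2\le r_2^3$ for cubic $R$-transforms \cite{CG}.
\end{example}

\section{The sequences $n^s$}\label{sec:ns}

For $s\le0$ the sequence $n^s$ is a Hausdorff moment sequence, so $C_s=0$. Let $s>0$. The function $R_s$ is a polylogarithm and continues analytically to $\C\setminus[1,\infty)$. For an integer $k\ge1$ we have $R_k(w)=wE_k(w)/(1-w)^{k+1}$, where $E_k$ is the Eulerian polynomial. Following \cite[Section~7]{M}, put $\widetilde E_k:=(k+1)E_k+(1-w)E_k'$, so that
\[
\widetilde E_1=2,\qquad\widetilde E_2=2w+4,\qquad\widetilde E_3=2w^2+14w+8.
\]

\begin{theorem}\label{thm:ns}
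For every real $s>0$ the function $R_s''$ has a negative zero. If $w_s$ is the largest one then, for $C>0$, the sequence $Cn^s$ is a free cumulant sequence if and only if
\[
C\ge C_s=\frac1{w_sR_s'(w_s)-R_s(w_s)}.
\]
For an integer $k\ge1$ the point $w_k$ is the largest root of $\widetilde E_{k+1}$, and
\begin{equation}\label{eq:Ck}
C_k=\frac{(1-w_k)^{k+2}}{w_k^2\,\widetilde E_k(w_k)}.
\end{equation}
In particular $C_1=27/8$ and $C_2=(165\sqrt{33}-117)/128$.
\end{theorem}

\begin{proof}
Let $s=k$ be an integer. By the theorem of Frobenius all roots of $E_k$ are negative, so Theorem~\ref{thm:pf} applies. Moreover
\[
\phi_k(w):=wR_k'(w)-R_k(w)=\sum_{n\ge2}(n-1)n^kw^n=\frac{w^2\widetilde E_k(w)}{(1-w)^{k+2}}
\]
and $w^2R_k''=\phi_{k+1}$. The polynomial $\widetilde E_{k+1}$ has no root in $[0,\infty)$, since its coefficients are positive. This gives \eqref{eq:Ck}. The two values follow from $w_1=-2$ and $w_2=(\sqrt{33}-7)/2$.

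Now let $s$ be a noninteger. We use three classical facts. The first is a theorem of Peyerimhoff \cite{Pey}, see also \cite{JP}. The other two follow from the Lindel\"of--Wirtinger expansion and from Jonqui\`ere's relation, see \cite[Section~1.11]{Erd}.
\begin{itemize}
\item[(a)] $R_s$ has finitely many zeros in $\C\setminus[1,\infty)$, and they are real, nonpositive and simple.
\item[(b)] $R_s$ extends continuously from $\C^+$ to $(1,\infty)$, and
\[
\im R_s(x+i0)=\pi(\log x)^{-s-1}/\Gamma(-s)\ne0,\qquad x>1.
\]
\item[(c)] Uniformly in the cut plane,
\begin{align*}
R_s(w)&\sim\Gamma(1+s)(1-w)^{-s-1}&&\text{as }w\to1,\\
R_s(w)&\sim-(\log(-w))^{-s}/\Gamma(1-s)&&\text{as }w\to\infty.
\end{align*}
\end{itemize}
Let $\rho(w)=R_s(w)/w$ and let $-1/\alpha$ be its largest negative zero, with $\alpha=0$ if there is none. Take $M$ and $I$ as in Lemma~\ref{lem:P}, with $\beta=1$. By (a), the function $S:=\log\rho-\log M$, normalized by $S(0)=0$, is analytic on $\C^+\cup I\cup\C^-$ and real on $I$.

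By (a)--(c), the harmonic function $\arg\rho$ is bounded on $\C^+$ and extends continuously to $\R$ except at finitely many points. It vanishes on $I$. It increases by $\pi$ each time we pass a zero from right to left, so it is at least $\pi$ to the left of $I$. On $(1,\infty)$ it starts from the value $\pi(s+1)$, by (c), and is never a multiple of $\pi$, by (b). So it exceeds $\pi$ there. The boundary values of $\arg M$ are $0$ on $I$ and $\pi$ outside $\overline I$. Thus $\im S$ is a bounded harmonic function whose boundary values are nonnegative outside a finite set. Hence $\im S\ge0$ on $\C^+$, and $R_s$ has property (P).

Clearly $\rho'>0$ on $[0,1)$ and $\rho(w)\to\infty$ as $w\uparrow1$. By (c), $R_s(w)\to0=R_s(0)$ as $w\to-\infty$. So $R_s$ is not strictly convex on $(-\infty,0]$, and $R_s''$ has a negative zero. Corollary~\ref{cor:infl} completes the proof.
\end{proof}

Formula \eqref{eq:Ck} also gives $C_3\approx10.34$ and $C_4\approx14.89$.

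\begin{proposition}\label{pro:asym}
As $s\to\infty$,
\[
C_s=27\left(\frac98\right)^s-27+O\left(\left(\frac89\right)^s\right).
\]
\end{proposition}

\begin{proof}
Put $\varepsilon:=(8/9)^s$, $w:=-(2/3)^sx$ and $q_n:=n(2/3)^n$. Then
\[
\phi_s(w):=wR_s'(w)-R_s(w)=\sum_{n\ge2}(n-1)q_n^s(-x)^n.
\]
We have $q_2=q_3=8/9$, $q_4=(8/9)^2$, $q_5<(8/9)^3$, and $q_{n+1}\le4q_n/5$ for $n\ge5$. Hence, uniformly in the complex disc $|x|\le1$,
\[
\phi_s(w)/\varepsilon=x^2-2x^3+3\varepsilon x^4+O(\varepsilon^2).
\]
By the Cauchy estimates, the derivative of this function, divided by $x$, is $2-6x+O(\varepsilon)$ for $|x|\le1/2$. So the first positive critical point, which corresponds to $w_s$, is $x=1/3+O(\varepsilon)$. The value there is $(1+\varepsilon)/27+O(\varepsilon^2)$, and therefore $C_s=27/\varepsilon-27+O(\varepsilon)$.
\end{proof}

For $k=1,2$ the test by the characteristic polynomial gives the exact threshold. For large odd $k$ it misses the threshold by an exponential factor.

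\begin{proposition}
If $k$ is odd and $1\le t\le2^k$ then the characteristic polynomial corresponding to $tR_k$ has nonreal roots.
\end{proposition}

\begin{proof}
By \cite[Section~7]{M}, this polynomial is divisible by $(1-w)^{k+2}-tw^2\widetilde E_k(w)$. The coefficients of $w^{k-1}$ and $w^{k-2}$ in $E_k$ are $1$ and $2^k-k-1$, so in $\widetilde E_k$ they are $2$ and $3\cdot2^k-2k-4$. For odd $k$ the divisor is therefore, up to sign,
\[
w^{k+2}+(2t-k-2)w^{k+1}+\left(\binom{k+2}{2}+t(3\cdot2^k-2k-4)\right)w^k+\ldots.
\]
The sum of the squares of its roots is $4t^2-6\cdot2^kt+k+2$. This convex function of $t$ is negative at $t=1$ and at $t=2^k$, and hence on the whole interval.
\end{proof}

\end{document}
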